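# BEYOND THE WAITING TIME: A HALF-DEGREE LAW FOR LABEL INFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network initialized at scale $\epsilon$ learns its first feature, its label Jacobian is of the order of the waiting time, provided the labels correlate linearly with the inputs. We determine the Jacobian when they do not, as for XOR and parity. Let the labels be orthogonal to the network's polynomial features of degree below $k\ge2$. For smooth two-layer networks of fixed width under gradient flow, the waiting time has order $T=\epsilon^{1-k}$. The Jacobian has the larger order $\Lambda=T\epsilon^{-(k-b)}$, between $T^{3/2}$ and $T^2$, where $b$ is an explicit integer close to $k/2$. It is asymptotically rank one, and its label direction is a polynomial of degree $b$, orthogonal to the labels. Linear influence under Gaussian label noise of size $\sigma$ is consistent if and only if $\sigma\Lambda\to0$. These conclusions hold for almost every initialization that satisfies an escape condition and a rank condition. The first has probability tending to one with the width. The second is automatic for every $k$ in one input dimension, and for tanh networks with $k\le7$ in any dimension.

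## 1 INTRODUCTION

Consider a network that sits on a plateau and then starts to fit a parity. We stop it during the transition and ask which label changes would most have altered its predictions.

Anonymous (2027) answers this question for labels $y$ with $X^\top y\ne0$. There the label Jacobian is a rank-one timing term proportional to the waiting time, plus a bounded remainder. Its label direction is proportional to $XX^\top y/\|X^\top y\|^3$. XOR, parities and orthogonal-polynomial targets all lie at the singularity of this formula.

Suppose the first label correlation has degree $k$. At parameter scale $r$, the degree-$j$ part of the output has size $r^{j+1}$, and the labels lower the loss by about $r^{k+1}$. A degree-$j$ label perturbation therefore competes with the target at size $r^{k-j}$, which suggests that linear perturbations dominate. However, when $2j+1<k$ the network fits such a perturbation before the target has any effect. It then matters only at size $r^{j+1}$. The two estimates cross near $j=k/2$.

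We prove that this crossing governs label influence. During emergence,

$$D_yF_\epsilon=T\epsilon^{-(k-b)}\{v\,q_*^\top+o(1)\},\qquad T=\epsilon^{1-k},\quad b\approx k/2,\tag{1}$$

where $v$ is the output velocity and $q_*\neq0$ is a polynomial of degree $b$ evaluated on the inputs. For example, a tanh network learning a seven-bit parity waits for a time of order $\epsilon^{-6}$. Its label influence has order $\epsilon^{-10}$ and is carried by three-bit parities.

Escape from the origin and slow learning of high-degree targets are both well studied (Kumar & Haupt, 2025; Ben Arous et al., 2021). Our contribution is the label response of this escape. We prove a differentiable entrance limit with a separate scale for each degree, and show that its leading coefficient is almost never zero. In several input dimensions and at high degree, the result retains a rank hypothesis that we have not removed.

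## 2 LABELS WITHOUT A LINEAR COMPONENT

For inputs $X\in\mathbb R^{n\times d}$ and parameters $\theta=(a_l,w_l)_{l\le m}$, we train

$$F(\theta)=\sum_{l=1}^m a_l\,\phi(Xw_l),\qquad \dot\theta=-\nabla_\theta\tfrac12\|F(\theta)-y\|^2,\qquad\theta(0)=\epsilon\xi.\tag{2}$$

Functions and powers of vectors act entrywise. Averaging the loss over examples would only change the time unit. Write $F_\epsilon(t;y)$ for the predictions at time $t$. The data, the width and $\xi$ stay fixed as $\epsilon\to0$.

The activation is $C^\infty$, with $\phi(0)=0$ and Taylor coefficients $c_j$ at zero. Fix $k\ge2$ and put $\mathcal D=\{j\le k:c_j\ne0\}$. We treat two cases:

- **Full:** $\mathcal D=\{1,2,\dots,k\}$.
- **Odd:** $k$ is odd and $\mathcal D=\{1,3,\dots,k\}$, as for tanh, erf and sine.

**Degrees.** Let $\mathcal P_j=\operatorname{span}\{(Xw)^i:w\in\mathbb R^d,\ i\in\mathcal D,\ i\le j\}$. For $1\le j\le k$, let $V_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. Set $V_0=\{0\}$ and $V_{k+1}=\mathcal P_k^\perp$, and let $P_j$ be the orthogonal projector onto $V_j$. The nominal labels $y_0$ have *degree $k$* if

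$$y_0\perp\mathcal P_{k-1},\qquad P_ky_0\ne0.$$

Examples include XOR with SiLU or GELU, and a parity of odd order $k$ on the Boolean cube with tanh.

Call $j\in\mathcal D$ *stiff* if $2j+1<k$, and *free* otherwise. The smallest free degree is $b=\lfloor k/2\rfloor$ in the full case and $b=2\lfloor k/4\rfloor+1$ in the odd case. Set $\kappa_j=\min(j+1,k-j)$ for $j\le k$, set $\kappa_{k+1}=0$, and define

$$W_r=\sum_jr^{\kappa_j}P_j,\qquad T=\epsilon^{1-k},\qquad\Lambda=T\epsilon^{-(k-b)}.\tag{3}$$

The maximum of $\kappa_j$ over $\mathcal D$ is $k-b$. It is attained exactly at those of $b$ and $k-1-b$ that lie in $\mathcal D$.

**The counterfactual.** We use the error measure of Anonymous (2027). A checkpoint $t$ is chosen on the nominal run and kept when the labels change. With $Z\sim N(0,I_n)$, put $A_\epsilon=D_yF_\epsilon(t;y_0)$ and

$$\Delta_\epsilon=F_\epsilon(t;y_0+\sigma Z)-F_\epsilon(t;y_0),\qquad\mathcal E_\epsilon=\frac{\|\Delta_\epsilon-\sigma A_\epsilon Z\|_{L^2}}{\|\Delta_\epsilon\|_{L^2}}.$$

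## 3 AN EMERGENCE CLOCK SET AT HALF THE DEGREE

The plateau is described by a polynomial system that does not involve $\epsilon$. For $u=(a_l,w_l)_{l\le m}$, define

$$G_j(u)=c_jP_j\sum_la_l(Xw_l)^j,\qquad N(u)=\langle y_0,G_k(u)\rangle-\frac\iota2\|G_b(u)\|^2,\tag{4}$$

where $\iota=1$ if $2b+1=k$ and $\iota=0$ otherwise. These maps are homogeneous of degrees $j+1$ and $k+1$.

List the stiff degrees as $j_1<\dots<j_J$. Let $\mathcal C_i$ be the set where $(G_{j_1},\dots,G_{j_i})$ vanishes and has derivative onto $V_{j_1}\oplus\dots\oplus V_{j_i}$. Thus $\mathcal C_0$ is the whole parameter space. Each $\mathcal C_i$ is an analytic manifold and a cone. Put $\mathcal C=\mathcal C_J$.

The *reduced dynamics* has two parts.

1. **Relaxation.** Start at $\xi$. For $i=1,\dots,J$ in turn, follow the descending gradient flow of $\frac12\|G_{j_i}\|^2$ on $\mathcal C_{i-1}$ to its limit, which is required to exist in $\mathcal C_i$. Call the final point $\pi(\xi)$.
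2. **Ascent.** From $\pi(\xi)$, follow $u'=\nabla_{\mathcal C}N(u)$.

We say that $\xi$ *escapes* if the ascent reaches $N>0$. A point of $\mathcal C$ is *regular* if, for every free $j$, the restriction of $DG_j$ to the tangent space of $\mathcal C$ is nonzero. An escape is *regular* if $u/\|u\|$ afterwards stays in a compact set of regular points.

**Theorem 1** (Half-degree law). *Let $y_0$ have degree $k\ge2$. The following holds for Lebesgue-almost every $\xi$ that escapes regularly, and every sufficiently small $\delta>0$. Let $t_\epsilon$ be the first time at which the nominal run has $\|\theta\|=\delta$. Then $t_\epsilon/T$ has a finite positive limit. There are a bounded profile $\Phi:\mathbb R\to\mathbb R^n$, with $\Phi'$ nowhere zero, and a vector $q\in\mathcal P_k$ with these properties.*

*(i) On compact sets of $(\tau,z)$,*

$$F_\epsilon(t_\epsilon+\tau;\,y_0+W_\epsilon z/T)\longrightarrow\Phi(\tau+q^\top z)\quad\text{in }C^1.\tag{5}$$

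*At the checkpoint $t_\epsilon+\tau$, therefore,*

$$A_\epsilon P_j=T\epsilon^{-\kappa_j}\{\Phi'(\tau)(P_jq)^\top+o(1)\}.\tag{6}$$

*(ii) $P_jq\ne0$ for every free degree $j$. In particular, the projection $q_*$ of $q$ onto $V_b+V_{k-1-b}$ is nonzero, and*

$$A_\epsilon=\Lambda\{\Phi'(\tau)q_*^\top+o(1)\}.\tag{7}$$

*(iii) As $\epsilon,\sigma\to0$, we have $\mathcal E_\epsilon\to0$ if and only if $\sigma\Lambda\to0$. If $\sigma\Lambda\to c\in(0,\infty)$, the perturbed predictions converge in $L^2$ to $\Phi(\tau+c\,q_*^\top Z)$.*

**Proposition 2** (When the hypotheses hold).

*(a) Every escape is regular if $d=1$. In any dimension, every escape is regular if $k\le7$ in the odd case or $k\le5$ in the full case.*

*(b) For all $d$ and $k$, an initialization with i.i.d. centered Gaussian entries escapes with probability tending to one as $m\to\infty$.*

In the cases of part (a), Theorem 1 thus applies with probability arbitrarily close to one at any sufficiently large fixed width. For tanh it gives the following orders.

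| $k$ | Waiting time $T$ | Influence $\Lambda$ | Space containing $q_*$ |
|---|---|---|---|
| 3 | $\epsilon^{-2}$ | $\epsilon^{-4}=T^2$ | $V_1$ |
| 5 | $\epsilon^{-4}$ | $\epsilon^{-6}=T^{3/2}$ | $V_1\oplus V_3$ |
| 7 | $\epsilon^{-6}$ | $\epsilon^{-10}=T^{5/3}$ | $V_3$ |
| 9 | $\epsilon^{-8}$ | $\epsilon^{-12}=T^{3/2}$ | $V_3\oplus V_5$ |
| 11 | $\epsilon^{-10}$ | $\epsilon^{-16}=T^{8/5}$ | $V_5$ |

**Proof mechanism.** At parameter scale $r$, with labels measured in the units $W_r$, training is within $O(r)$ of the reduced dynamics in $C^1$. We apply this estimate each time the parameter norm doubles. Directional errors grow by at most $2^{1/4}$ per doubling, while the duration of a doubling shrinks by $2^{1-k}$. The clock gradient is therefore a convergent series dominated by its first terms. Its nonvanishing follows from a transport equation and a second-order calculation at the escape direction. The proofs are in Appendices A–E.

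**An explicit instance.** Let $\xi=\omega_*$ be a regular local maximizer of $N$ on the unit sphere of $\mathcal C$, with $N(\omega_*)>0$. The proof of (5) applies to this $\xi$. To first order, a rescaled perturbation $\zeta\in V_j$ of free degree changes the radial equation to

$$\rho'=(k+1)N(\omega_*)\rho^k+(j+1)\langle\zeta,G_j(\omega_*)\rangle\rho^j.$$

Differentiating the blow-up time gives

$$P_jq=\frac{j+1}{(2k-1-j)(k+1)^2N(\omega_*)^2}\,G_j(\omega_*).$$

The degree-$b$ part of the influential direction is thus the network's own degree-$b$ output, which is absent from the target.

## 4 WHAT THE HALF-DEGREE TERM IMPLIES

**The influential direction is orthogonal to the target.** Since $q_*\in\mathcal P_{k-1}$, we have $q_*^\top y_0=0$. By (6), strengthening the target has influence $A_\epsilon y_0=O(T)$, which is negligible beside $\Lambda$. Whenever $k-1-b>1$, the vector $q_*$ is also orthogonal to the range of $XX^\top$. The linear kernel, which determines attribution for degree-one labels, then contributes nothing at leading order.

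**Gauss–Newton propagation misses a polynomial factor.** Let $J_t=D_\theta F(\theta_t)$. The propagated response solves $\dot S=-J_t^\top J_tS+J_t^\top$ with $S(0)=0$. As in Anonymous (2027, Appendix D), completing the square gives $\frac d{dt}\|Sz\|^2\le\frac12\|z\|^2$. Its prediction at emergence is therefore $O(T^{1/2})$, while the exact response has order at least $T^{3/2}$.

**The projected forecast survives.** The rate clock of that paper is undefined here, because the linear growth rate is zero. Its projected clock uses $\beta=A_\epsilon^\top v_\epsilon/\|v_\epsilon\|^2$, where $v_\epsilon$ is the output velocity. Equation (7) gives $\beta/\Lambda\to q_*$ and $A_\epsilon-v_\epsilon\beta^\top=o(\Lambda)$. Hence, for $\delta y=z/\Lambda$ with $z$ bounded, the forecast

$$F_\epsilon(t_\epsilon+\tau+\beta^\top\delta y;y_0)+(A_\epsilon-v_\epsilon\beta^\top)\delta y$$

has the same limit as retraining.

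## 5 RELATION TO EARLIER WORK AND SCOPE

The closest work is Anonymous (2027). The fixed-checkpoint counterfactual, the time-shift form of the limit and the argument in Appendix E come from that paper. Its network theorem requires a nonzero linear correlation. So do the escape-time laws of Rawal & DeWeese (2026) for deep smooth networks.

For homogeneous networks, Kumar & Haupt (2025) obtain a limiting escape path at strict second-order maximizers of a correlation function, building on Li et al. (2021). Kunin et al. (2025) describe feature emergence through a related utility maximization. Our function $N$ plays the same role. Here the ascent is constrained by the network's lower-degree outputs, degenerate escape directions are allowed, and the limit is differentiated in the labels.

The label degree is a finite-sample analogue of the information exponent (Ben Arous et al., 2021). Lower-degree components are known to accelerate learning (Abbe et al., 2023). Theorem 1 identifies which degree has the largest marginal effect at small initialization. Berthier et al. (2023) apply singular perturbation theory to two-layer networks, with the ratio of layer learning rates as the small parameter. Iterated slow-manifold reduction is standard (Cardin & Teixeira, 2017), and we derive the version we need from Fenichel (1979).

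## 6 DISCUSSION

For labels of degree $k\ge2$, plateau length understates label sensitivity by a power of the initialization scale. The transition is moved most by perturbations near the boundary between those the network fits immediately and those it cannot yet fit.

Our analysis covers gradient flow and exactly orthogonal nominal labels. For stiff degrees, (6) gives only an upper bound, since we have not shown that $P_jq\ne0$. Outside the cases of Proposition 2(a), the escape direction might approach a singular point of the constraint set. We do not know whether this can change the exponents.

## A THE FLOW AT ONE SCALE

We have $P_j(Xw)^i=0$ for $i\in\mathcal D$ with $i<j$. Taylor's theorem therefore gives $P_jF(ru)=r^{j+1}G_j(u,r)$ for $j\le k+1$, with $G_j(u,r)$ smooth. For $j\le k$, its value at $r=0$ is $G_j(u)$.

Substitute $\theta=ru$, $y=y_0+W_r\zeta$ and $s=r^{k-1}t$ in (2):

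$$u'=-\sum_jDG_j^\top\big(r^{2j+1-k}G_j-r^{j-k}P_jy_0-r^{j-k+\kappa_j}P_j\zeta\big).$$

Here $P_jy_0=0$ for $j<k$. Also $\kappa_j=j+1$ for stiff $j$ and $\kappa_j=k-j$ for free $j$. Hence

$$u'=-\sum_{j\text{ stiff}}r^{-(k-1-2j)}DG_j^\top(G_j-P_j\zeta)+E(u,\zeta,r),\tag{8}$$

where $E$ is smooth and

$$E(u,\zeta,0)=\nabla N_\zeta(u),\qquad N_\zeta=N+\sum_{j\text{ free}}\langle\zeta,G_j\rangle.$$

Let $\varphi_r(s,u,\zeta)$ be the flow of (8). Let $\varphi_0(s,u,\zeta)$ be the result of relaxing $u$ and then ascending for time $s$, with each stiff $G_j$ replaced by $G_j-P_j\zeta$ and with $N$ replaced by $N_\zeta$. The relaxation orbits, their endpoints and this ascent segment form a compact *broken orbit*.

**Lemma 3** (Reduction with derivatives). *Suppose $\varphi_0(s_0,u_0,0)$ is defined and $s_0>0$. Near $(s_0,u_0,0)$, the map $\varphi_0$ is smooth and $\|\varphi_r-\varphi_0\|_{C^1}=O(r)$. For small $r$ and sufficiently close arguments, the entire trajectory stays in any prescribed neighborhood of the broken orbit. The map $\pi$ has open domain and is a smooth submersion onto $\mathcal C$.*

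We use the attracting case of Fenichel (1979, Theorem 9.1). Consider a family of vector fields with parameter $r$. Suppose that at $r=0$ it has a manifold $\mathcal M_0$ of equilibria whose normal eigenvalues have negative real parts. Near any compact subset of $\mathcal M_0$, for small $r$, there are a locally invariant manifold $\mathcal M_r$ continuing $\mathcal M_0$ and a retraction $\mathsf p_r$ of a fixed neighborhood onto $\mathcal M_r$. The retraction commutes with the flow while orbits remain in that neighborhood. Both objects have any prescribed finite smoothness, jointly with $r$, if the family is sufficiently smooth.

*Proof.* Regard $\zeta$ as a constant state variable and write $x=(u,\zeta)$. Equation (8) has the form

$$x'=-\sum_{i=1}^Jr^{-\nu_i}B_i(x,r)g_i(x,r)+E(x,r),\qquad\nu_1>\dots>\nu_J>\nu_{J+1}:=0,\tag{9}$$

with integer exponents. We induct on $J$ within systems of this form. The case $J=0$ is smooth dependence on parameters.

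Multiply (9) by $r^{\nu_1}$. At $r=0$ the field is $-B_1g_1$. The rank conditions defining the $\mathcal C_i$ make $Dg_1B_1$ positive definite near the part of the broken orbit that follows the first stage. Apply Fenichel's theorem there, with $\mathcal M_0=\{g_1(\cdot,0)=0\}$.

Let $\Pi$ project onto the tangent space of $\mathcal M_r$ along the range of $B_1$. On $\mathcal M_r$ the field is tangent, so it equals its projection

$$-\sum_{i\ge2}r^{-\nu_i}(\Pi B_i)g_i+\Pi E.$$

Pulled back to $\mathcal M_0$, this has the form (9) with $J-1$ terms. At $r=0$, the map $\Pi$ acts on $u$-vectors as the orthogonal projector onto $\ker D_ug_1$. The remaining fields are therefore the constrained gradients that define $\varphi_0$. The next matrix $Dg_2\Pi B_2$ is positive definite wherever the first two constraints have jointly surjective derivative. Thus the induction hypothesis applies on $\mathcal M_r$.

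Now start off $\mathcal M_r$. At time $s_1=Mr^{\nu_1}$, with $M$ large and fixed, the state is as close to $\mathcal M_0$ as we wish. It depends smoothly on $r$ and on the initial point. Use the coordinates

$$\bar x=\mathsf p_rx,\qquad v=g_1(x,r)-g_1(\bar x,r).$$

The base point $\bar x$ solves the restricted system exactly. Since $v=0$ is invariant, $v'=-r^{-\nu_1}\mathcal A(v,\bar x,r)v$, where $\mathcal A(0,\bar x,0)=Dg_1B_1$. Hence $\|v\|$ decreases at exponential rate at least $cr^{-\nu_1}$.

The derivative of $\bar x$ in the initial point is at most $Ce^{Cr^{-\nu_2}(s-s_1)}$. In the variational equation for $v$, this derivative appears only multiplied by $v$. Because $\nu_1>\nu_2$, the function $v$ and its first derivatives are exponentially small in $1/r$ for $s$ near $s_0$.

The time offset $s_1$ is $O(r)$, and $\bar x(s_1)$ is within $O(r)$ in $C^1$ of the endpoint of the first relaxation stage. The induction hypothesis now gives both the estimate and the confinement. Finally, each relaxation stage is locally a finite-time flow followed by $\mathsf p_0$. It is therefore a smooth submersion with open domain. □

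## B FROM ONE SCALE TO EMERGENCE

### B.1 The escape direction

Let $\Sigma=\{\omega\in\mathcal C:\|\omega\|=1,\ N(\omega)>0\}$, and write $u=e^\ell\omega$. By homogeneity, the ascent becomes

$$\frac{d\omega}{d\ell}=\nabla_\Sigma U,\qquad\frac{ds}{d\ell}=e^{-(k-1)\ell}\psi(\omega),\qquad U=\frac{\log N}{k+1},\quad\psi=\frac1{(k+1)N}.\tag{10}$$

A regular escape therefore blows up at a finite time $s_\infty$. Precompact orbits of analytic gradient flows converge (Łojasiewicz, 1984), so $\omega$ tends to a regular critical point $\omega_*$. Put $\Gamma=-\nabla_\Sigma^2U(\omega_*)$.

For a smooth flow, the points converging to equilibria that have a positive eigenvalue form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable cover. Null sets pull back to null sets under finite-time flows and under the submersion $\pi$. We may therefore assume $\Gamma\succeq0$.

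### B.2 Doubling the norm

Let $s^*$ be the time that the ascent takes from $\omega_*$ to $2\omega_*$. Take any unit vector $\omega$ near $\omega_*$, not necessarily in $\mathcal C$, and take $r$ and $\zeta$ small. By Lemma 3, $\|\varphi_r(s,\omega,\zeta)\|$ stays below $2$ until time $s^*/2$. It then has positive derivative until after $s^*$.

Let $\mathcal H_r(\omega,\zeta)$ be the first time this norm equals $2$, and let $\mathcal R_r(\omega,\zeta)$ be the direction at that time. Lemma 3 and the implicit function theorem give

$$\|\mathcal R_r-\mathcal R_0\|_{C^1}+\|\mathcal H_r-\mathcal H_0\|_{C^1}\le Cr.\tag{11}$$

The derivative $D_\omega\mathcal R_0(\omega_*,0)$ has range in $T_{\omega_*}\Sigma$ and equals $2^{-\Gamma}$ on that space. Its spectral radius is thus at most one. In a chart of the sphere centered at $\omega_*$, choose a norm and a ball $\mathcal B$ on which

$$\|D_\omega\mathcal R_r\|\le\alpha:=2^{1/4}\tag{12}$$

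for all small $r$ and $\zeta$.

Choose $R\ge1$ larger than every norm on the broken orbit of $\xi$ up to some positive time with $N>0$. Enlarge $R$ so that the reduced direction lies in $\frac12\mathcal B$ at all radii $\rho\ge R$. Let $s_\rho(\zeta)$ be the time at which $\|\varphi_0(\cdot,\xi,\zeta)\|$ reaches $\rho$.

Given $\delta$ and small $\epsilon$, choose $\varrho\in[R,2R)$ and an integer $I$ such that the radii $r_i=\varrho2^i\epsilon$ end at $r_I=\delta$. Take labels

$$y=y_0+W_\epsilon\zeta,\qquad\zeta=z/T,\qquad\|z\|\le K.$$

At scale $r_i$ the label coordinate is $\zeta_i=W_{\epsilon/r_i}\zeta$. We have $\|D_\zeta\zeta_i\|\le1$ and $\|\zeta_i\|\le K\epsilon$.

Let $t_i$ and $\omega_i$ be the time and direction when $\|\theta\|$ first reaches $r_i$. Lemma 3 with $r=\epsilon$ controls $t_0/T$ and $\omega_0$ in $C^1$, uniformly in $\varrho$. While $\omega_i\in\mathcal B$, we have exactly

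$$\omega_{i+1}=\mathcal R_{r_i}(\omega_i,\zeta_i),\qquad\frac{t_{i+1}-t_i}T=(\varrho2^i)^{1-k}\mathcal H_{r_i}(\omega_i,\zeta_i).\tag{13}$$

By homogeneity, the reduced dynamics obeys the same recursion with $\mathcal R_0$ and $\mathcal H_0$.

Let $e_i$ be the distance from $\omega_i$ to the unperturbed reduced direction at radius $\varrho2^i$. Then $e_0\le C_K\epsilon$, and (11)–(12) give $e_{i+1}\le\alpha e_i+Cr_i+CK\epsilon$. Since $1<\alpha<2$,

$$e_i\le C_K\epsilon\alpha^i+C_1r_i,\tag{14}$$

with $C_1$ independent of $K$ and $\delta$. Moreover, $\epsilon\alpha^I=O(\epsilon^{3/4})$. Fix $\delta$ so small that (11)–(12) hold for $r\le\delta$ and $C_1\delta$ is less than a quarter of the radius of $\mathcal B$. For small $\epsilon$, induction then keeps every $\omega_i$ in $\mathcal B$.

### B.3 The clock and the profile

Differentiating (13) gives $\|D_\zeta\omega_{i+1}\|\le\alpha\|D_\zeta\omega_i\|+C$. Hence $\|D_\zeta\omega_i\|\le C\alpha^i$. The $i$th time increment in (13) and its $\zeta$-gradient are therefore $O((\alpha/2)^i)$.

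Apply the same bound to the reduced recursion, allowing a final partial doubling. This yields

$$\|\nabla s_{\rho'}(0)-\nabla s_\rho(0)\|\le C\rho^{-3/4}\qquad(\rho'\ge\rho\ge R).$$

We can thus define

$$q=-\lim_{\rho\to\infty}\nabla s_\rho(0).\tag{15}$$

The reduced dynamics does not involve $P_{k+1}\zeta$, so $q\in\mathcal P_k$.

For fixed $i$, Lemma 3 shows that $t_i/T$ and its $\zeta$-gradient are within $o(1)$ of $s_{\varrho2^i}(0)$ and $\nabla s_{\varrho2^i}(0)$. The later increments have a geometric tail. Let $\epsilon\to0$ and then $i\to\infty$. Uniformly for $\|z\|\le K$, we obtain

$$t_I/T\to s_\infty,\qquad\nabla_zt_I\to-q,\qquad\|D_z\omega_I\|\le C\alpha^I/T\to0.\tag{16}$$

Now set $z=0$, so that $t_I=t_\epsilon$. By (14), the direction at radius $\delta2^{-\mu}$ is within $C_1\delta2^{-\mu}+o(1)$ of $\omega_*$ for each fixed integer $\mu$. Runs with different $\epsilon$ pass through identical maps from that radius onward. By (12), their directions at any later radius in the sequence differ by at most $2C_1\delta(\alpha/2)^\mu+o(1)$. Letting $\mu\to\infty$ shows that the direction at each fixed radius in the sequence converges as $\epsilon\to0$.

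The limit points lie on one nonstationary orbit $\Psi$ of the nominal flow, with $\|\Psi(0)\|=\delta$. It exists for all negative times, because the doubling times have order $r^{1-k}$ and their sum diverges. It exists for all positive times, because $\int\|\Psi'\|^2$ is bounded by the loss.

Put $\Phi=F\circ\Psi$. Loss descent gives $\|\Phi-y_0\|\le\|y_0\|$. The identity $\langle\Phi-y_0,\Phi'\rangle=-\|\Psi'\|^2$ shows that $\Phi'$ never vanishes.

The perturbed state at time $t_\epsilon+\tau$ is obtained by flowing from $\delta\omega_I(z)$ for time $\tau+t_I(0)-t_I(z)$. By (16), this starting point, this duration and the labels converge in $C^1$ to $\Psi(0)$, $\tau+q^\top z$ and $y_0$. Smooth dependence on these three arguments proves (5). Differentiating at $z=0$ gives (6). □

## C THE CLOCK GRADIENT DOES NOT VANISH

Fix a free degree $j$. A perturbation $\zeta\in V_j$ changes neither the relaxation nor $\mathcal C$. Let $\mathcal G\subset\mathcal C$ be the set of points that escape regularly with $\Gamma\succeq0$. Display the starting point in $s_\rho(u,\zeta)$, and for $u\in\mathcal G$ define

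$$Q(u)=-\lim_{\rho\to\infty}P_j\nabla_\zeta s_\rho(u,0),\qquad p(u)=\lim_{\rho\to\infty}\nabla_{\mathcal C}s_\rho(u,0).$$

The second limit exists by the same estimate as the first. Since $P_jq=Q(\pi(\xi))$ and $\pi$ is a submersion, it suffices to prove that $Q\neq0$ almost everywhere in $\mathcal G$.

**A transport equation.** Along an ascent orbit, $\nabla_{\mathcal C}s_\rho$ solves the adjoint variational equation. Its convergence is therefore locally uniform in $s$, and $p(u(s))$ is analytic in $s$. Hitting times satisfy

$$\nabla_{\mathcal C}s_\rho\cdot\nabla_{\mathcal C}\big(N+\langle\zeta,G_j\rangle\big)=-1.$$

Differentiate in $\zeta$ at zero, integrate along the orbit, and let $\rho\to\infty$. This gives

$$\frac d{ds}Q(u(s))=h(u(s)),\qquad h=DG_j\,p.\tag{17}$$

Unless $h$ vanishes identically on an orbit, $Q$ is analytic and nonconstant on it, and so has at most countably many zeros there. By Fubini's theorem in flow boxes, these zeros form a null set. It remains to show that the orbits with $h\equiv0$ also form a null set.

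**The remaining time near an escape direction.** Fix a regular critical point $\omega_*$ with $\Gamma\succeq0$, and use normal coordinates $\eta$ on $\Sigma$ centered there. The angular field is $-\Gamma\eta+O(\|\eta\|^2)$. Cut off its nonlinear part outside a small ball, so that its derivative is everywhere within $1/4$ of $-\Gamma$. Cut off $\psi$ as well.

The modified flow $\eta_\ell$ has first derivative at most $e^{\ell/4}$ and second derivative at most $Ce^{\ell/2}$. Since $k-1>1/2$, the function

$$\Theta(\eta)=\int_0^\infty e^{-(k-1)\ell}\psi(\eta_\ell)\,d\ell$$

is $C^2$. Write $\psi_*=\psi(\omega_*)$. At $\eta=0$ we have $\nabla\psi=0$, $\nabla^2\psi=(k+1)\psi_*\Gamma$ and $D\eta_\ell=e^{-\ell\Gamma}$. Hence

$$\Theta(0)=\frac{\psi_*}{k-1},\qquad\nabla\Theta(0)=0,\qquad\nabla^2\Theta(0)=(k+1)\psi_*\Gamma(k-1+2\Gamma)^{-1}.\tag{18}$$

Suppose the forward direction of $u=\rho\omega$ stays in the interior of the unmodified region. Differentiating the time integral in (10) then shows that $p(u)$ is the gradient of $\rho^{1-k}\Theta(\omega)$.

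**A nonzero value or a nonzero gradient.** By regularity, there is $z\in V_j$ such that $g=\langle z,G_j\rangle$ has $\nabla_{\mathcal C}g(\omega_*)\ne0$. By homogeneity, either $g(\omega_*)\ne0$ or $\nabla_\Sigma g(\omega_*)\ne0$. On the orbits just described,

$$\langle z,h(\rho\omega)\rangle=\rho^{j-k}\tilde h(\omega),\qquad\tilde h=-(k-1)(j+1)\Theta g+\nabla_\Sigma\Theta\cdot\nabla_\Sigma g.$$

The function $\tilde h$ is $C^1$ on a full neighborhood of $\omega_*$. Equation (18) gives

$$\tilde h(\omega_*)=-(j+1)\psi_*g(\omega_*),$$

$$\nabla_\Sigma\tilde h(\omega_*)=-\psi_*\big[(j+1)-(k+1)\Gamma(k-1+2\Gamma)^{-1}\big]\nabla_\Sigma g(\omega_*).$$

The matrix in brackets is positive definite. Indeed, every eigenvalue $\gamma\ge0$ of $\Gamma$ satisfies

$$\frac{(k+1)\gamma}{k-1+2\gamma}<\frac{k+1}2\le j+1,$$

and the last inequality is exactly the condition that $j$ is free. Thus $\tilde h$ has a nonzero value or a nonzero gradient at $\omega_*$. Its zero set is null in some open neighborhood $O$ of $\omega_*$ inside the unmodified region.

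Countably many such neighborhoods cover all regular critical points with $\Gamma\succeq0$. The direction of each orbit in $\mathcal G$ eventually stays in one of them. If $h\equiv0$, the orbit eventually stays in the cone over the corresponding null set. The preimages of these cones under the ascent flow at rational times have a null union.

This proves $P_jq\neq0$ almost everywhere. Summing (6) over $j$ gives (7). □

## D ESCAPE FROM RANDOM INITIALIZATION

### D.1 Proof of Proposition 2(a)

We show that any $u$ with $N(u)>0$ and all stiff $G_j(u)=0$ is a regular point of $\mathcal C$. This suffices: by (10), $N(u/\|u\|)$ is nondecreasing after escape, so the direction stays in a compact set of such points.

First let $j\in\mathcal D$ and $w\in\mathbb R^d$. The entrywise product $y_0\odot(Xw)^{k-j}$ is orthogonal to $\mathcal P_{j-1}$. Its projection $z$ onto $V_j$ therefore satisfies

$$\langle z,(Xw)^j\rangle=\langle y_0,(Xw)^k\rangle.\tag{19}$$

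In particular, $V_j\ne\{0\}$.

**At most one stiff degree.** If $k\le7$ in the odd case or $k\le5$ in the full case, only degree one can be stiff. Since $N(u)>0$, some unit has $a_l\langle y_0,(Xw_l)^k\rangle\ne0$. Varying $w_l$ shows that $DG_1$ maps onto $V_1$.

For a free $j$, take $z$ from (19) with $w=w_l$. If no degree is stiff, varying $a_l$ changes $\langle z,G_j\rangle$ at a nonzero rate. Otherwise $j>1$. The curve $(e^{-t}a_l,e^tw_l)$ then preserves $G_1$ and changes $\langle z,G_j\rangle$ at the nonzero rate $(j-1)c_ja_l\langle z,(Xw_l)^j\rangle$.

**One input dimension.** For $j\in\mathcal D$, the map $G_j$ is a fixed nonzero vector times $M_j=\sum_la_lw_l^j$. In the odd case, flip the signs of units so that all $w_l\ge0$. Call a nonzero real number a *node* if the units located there have nonzero total weight $\sum a_l$.

A node exists because $M_k\ne0$. Since the $J$ stiff moments vanish, Vandermonde's determinant forces at least $J+1$ nodes.

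Suppose the gradients of the stiff moments and of one free moment were linearly dependent. Then a nonzero polynomial with at most $J+1$ monomials would have a double root at every node. Descartes' rule allows it at most $2J$ nonzero real roots, counted with multiplicity. This contradiction proves both rank conditions. □

### D.2 Proof of Proposition 2(b)

Escape is invariant under scaling, so take standard Gaussian entries. Write $\mathbf G=(G_j)_{j\in\mathcal D}=\sum_l\mathbf g(a_l,w_l)$, with values in $\mathcal P_k$. For nonzero $z\in\mathcal P_k$, the polynomial

$$\langle z,\mathbf g(a,w)\rangle=a\sum_jc_j\langle P_jz,(Xw)^j\rangle$$

is nonconstant. Its terms have distinct degrees, and no nonzero element of $V_j$ is orthogonal to every $(Xw)^j$. Thus $\mathbb E[D\mathbf g\,D\mathbf g^\top]\succ0$.

With probability tending to one, every unit of $\xi$ has norm at most $\log m$. On the ball of radius $\log m$ about $\xi$, the matrix $D\mathbf G\,D\mathbf G^\top$ then varies by at most $\sqrt m\,(\log m)^C$. Together with the law of large numbers, this gives

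$$cm\preceq D\mathbf G\,D\mathbf G^\top\preceq Cm\tag{20}$$

throughout the ball, with probability tending to one.

Since $\mathbb E\mathbf g=0$, we also have $\|\mathbf G(\xi)\|\le K\sqrt m$ with probability at least $1-C/K^2$. Work on these events. After a path of length $\lambda$ inside the ball,

$$\|\mathbf G\|\le C\sqrt m\,(K+\lambda).\tag{21}$$

In the relaxation stage for degree $j$, the constrained gradient has the form $D\mathbf G^\top\mu$, where the $j$th block of $\mu$ is $G_j$. By (20), its norm is at least $\sqrt{cm}\,\|G_j\|$. The stage therefore converges, with length at most $1/\sqrt{cm}$ times the initial value of $\|G_j\|$. By (21), all stages together have length $O_K(1)$.

During ascent, the $k$th block of $\mu$ is $P_ky_0\ne0$ and the $b$th block is $-\iota G_b$. In arc length,

$$dN/d\lambda\ge c'\sqrt m\,(1+\iota\|G_b\|).\tag{22}$$

Put $S=\langle y_0,G_k\rangle$. While $-N>2|S|$, we have $\iota\|G_b\|^2=2(S-N)\ge-N$. By (22), $\sqrt{-N}$ then decreases at rate at least $c'\sqrt m/2$. It starts at $O_K(\sqrt m)$, so this regime lasts for length $O_K(1)$.

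When it ends, (21) gives $N\ge-2|S|\ge-C_K\sqrt m$. By (22), a further length $O_K(1)$ makes $N$ positive. The total length is below $\log m$ for large $m$, which justifies the use of (20) throughout. Let $m\to\infty$ and then $K\to\infty$. □

## E THE NOISE SCALE

We follow Anonymous (2027, Appendix B). The matrix $\epsilon^{k-b}W_\epsilon^{-1}$ converges to the projector onto $V_b+V_{k-1-b}$. Hence (5) gives

$$F_\epsilon(t_\epsilon+\tau;y_0+z/\Lambda)\to\Phi(\tau+q_*^\top z)$$

locally in $C^1$. Loss descent gives $\|F_\epsilon(t;y)\|\le2\|y\|+\|F(\epsilon\xi)\|$, so $\|\Delta_\epsilon\|\le C(1+\sigma\|Z\|)$. Put $c_\epsilon=\sigma\Lambda$.

If $c_\epsilon\to0$, then $\Delta_\epsilon/c_\epsilon\to\Phi'(\tau)q_*^\top Z$ pointwise. The ratio is dominated by $C\|Z\|$ on $\{c_\epsilon\|Z\|\le1\}$, and the Gaussian tail makes the complement negligible in $L^2$. The normalized linear forecast has the same nonzero limit. Thus $\mathcal E_\epsilon\to0$.

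If $c_\epsilon\to c\in(0,\infty)$, dominated convergence gives the stated $L^2$ limit. The limiting error is positive, because $q_*^\top Z$ has full support and the bounded nonconstant profile $\Phi$ is not affine.

If $c_\epsilon\to\infty$, the actual change stays bounded in $L^2$ while the linear forecast diverges. Thus $\mathcal E_\epsilon\to\infty$.

Passing to subsequences proves Theorem 1(iii). □
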